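\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\lesos}{\le_{\rm sos}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{trace}

\title{On Degree and Curvature in Difference-of-SOS-Convex\\ Decompositions for Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A difference-of-convex (DC) decomposition of a polynomial is useful when its components have small curvature and their convexity can be certified. We study how much curvature on the unit ball of $\R^n$ is lost by requiring SOS-convex components of degree at most $2D$, where $2D$ may exceed the degree $d$ of the polynomial. First, we determine the exponent of the worst-case loss for cubics: for every fixed $D\ge2$ the loss is $n^{1/(2D)+o(1)}$. The upper bound is a closed formula, and it loses only a constant factor in degree $O(\log n)$. Second, we prove for all fixed $d\ge3$ and $D\ge d/2$ that a Gaussian form of degree $d$ loses at least $n^{(d-3)/4+1/(2D)-o(1)}$ with high probability. So from quartics on, a power of $n$ remains that no fixed component degree removes. For Gaussian forms of odd degree we match this exponent up to $O_d(1/D)$. The lower bounds use no complexity assumption. They rest on a pseudo-expectation that is strongly correlated with a random multilinear form and is exactly Gaussian on each block of variables.
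\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the quality of difference-of-convex (DC) decompositions of polynomials whose convexity is certified by sums of squares (SOS). We write $\R_d[x]$ for the polynomials of degree at most $d$ in $x\in\R^n$, $\B$ for the closed unit ball, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ for the spectral and Frobenius norms. A polynomial $q$ is \emph{SOS-convex} if $y\tran\nabla^2q(x)y$ is an SOS in $(x,y)$.

Consider the DC program
\begin{equation}\label{DC}
\min\{p(x)=g(x)-h(x):x\in\mathcal D\},\tag{DC}
\end{equation}
where $p\in\R_d[x]$, the set $\mathcal D\subseteq\B$ is closed and convex, and $g,h$ are convex on $\B$. The DC algorithm (DCA) repeatedly replaces $h$ by a tangent plane, so its progress depends on the size of the Hessians. Put
\[
\kappa(q)=\max_{x\in\B}\|\nabla^2q(x)\|,
\]
and call $\max\{\kappa(g),\kappa(h)\}$ the \emph{curvature} of the decomposition. It is at least $\kappa(p)$, since $-\nabla^2h\preceq\nabla^2p\preceq\nabla^2g$. The choice $h=\frac12\kappa(p)|x|^2$ has curvature at most $2\kappa(p)$, but comes with no certificate that $g$ is convex. The price of a certificate is the ratio $\kappa_D(p)/\kappa(p)$, where
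\[
\kappa_D(p)=\inf\bigl\{\max\{\kappa(g),\kappa(h)\}:\ p=g-h,\ \ g,h\in\R_{2D}[x]\text{ are SOS-convex}\bigr\}.
\]

How to find a good decomposition is a long-standing question in DC programming \cite{LP}. I.M. Bomze and M. Locatelli \cite{BL} treated quadratics. A.A. Ahmadi and G. Hall \cite{AH} proved that SOS-convex components exist as soon as $2D\ge d$, and proposed to minimize their curvature by semidefinite programming (SDP). Y.S. Niu, H.A. Le Thi and D.T. Pham \cite{NLP}, whose work is our starting point, introduced difference-of-convex-SOS (DC-SOS) decompositions and gave exact algorithms for them. Some of these algorithms have minimal degree, while others accept a higher degree in return for fewer squares. They regard the production of good DC decompositions as the main benefit of the approach, but give no bound on the curvature. Recent studies of the effect of the decomposition include \cite{Niu,Pir}. For $2D=d\ge4$, a polynomial loss is implicit in the volume estimates of G. Blekherman \cite{Ble}. Those estimates constrain the leading forms of $g$ and $h$, and say nothing once $2D>d$.

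We ask: \emph{how much curvature can be saved by raising the degree of the components?} A \emph{Gaussian form} of degree $d$ is $\sum W_{i_1\dots i_d}x_{i_1}\cdots x_{i_d}$ with independent standard normal $W_{i_1\dots i_d}$. ``With high probability'' (w.h.p.) means with probability tending to $1$ as the dimension grows.

\begin{theorem}[Cubics]\label{thm:cubic}
Let $D\ge2$.
\begin{enumerate}
\item[(i)] Every $p\in\R_3[x]$ satisfies $\kappa_D(p)\le6\,n^{1/(2D)}\kappa(p)$. In particular, $\kappa_D(p)\le9\kappa(p)$ if $D\ge\log_2n$.
\item[(ii)] For fixed $D$ and $\varepsilon>0$, a Gaussian cubic form satisfies $\kappa_D(p)\ge n^{1/(2D)-\varepsilon}\kappa(p)$ w.h.p.
\end{enumerate}
\end{theorem}

\begin{theorem}[All degrees]\label{thm:all}
Fix integers $d\ge3$ and $D\ge d/2$, and $\varepsilon>0$. A Gaussian form $p$ of degree $d$ satisfies the following w.h.p.
\begin{enumerate}
\item[(i)] $\kappa_D(p)\ge n^{\frac{d-3}4+\frac1{2D}-\varepsilon}\,\kappa(p)$.
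\item[(ii)] If $d$ is odd and $D\ge d-1$, then $\kappa_D(p)\le C_d\,n^{\frac{d-3}4+\frac{d-1}{4D}}\,\kappa(p)$.
\item[(iii)] If $d$ is even, then $\kappa_D(p)\le C_d\,n^{\frac{d-2}4}\,\kappa(p)$.
\end{enumerate}
\end{theorem}

Thus the exponent of the worst-case loss tends to $0$ with $D$ for cubics, and stays above $1/4$ in every degree $d\ge4$. The lower bound applies to every decomposition in the class, however it is computed. It covers the SDP of \cite{AH} run in any fixed degree, and all the DC-SOS algorithms of \cite{NLP}.

The closest results are the SOS lower bounds for the norm of a random tensor \cite{HSS,BGL,HKPRSS,PR}, which have the exponent $(d-2)/4$. They show that a small curvature cannot be \emph{certified} in low degree. They do not bound $\kappa_D(p)$, in which only the convexity is certified and the curvature is the true one. Indeed, the upper bounds above go below their exponent. Our proof takes from B. Barak et al.\ \cite{BHKKMP} the idea of pseudo-calibration and the factorization of a moment matrix into left, middle and right parts. Discarding a class of diagrams appears in \cite{JPRTX}, and diagrams with indices on their edges in \cite{KMW}. The new ingredients are a class of diagrams that makes all block marginals exact, and a cut function with a penalty on vertices that is compatible with this class. The penalty is the source of the term $1/(2D)$.

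The paper has three parts. (i) Section~\ref{sec:dec} relates our decompositions to DC-SOS decompositions and reduces lower bounds to the construction of a linear functional. (ii) Section~\ref{sec:upper} gives the decomposition formula and the upper bounds. (iii) Section~\ref{sec:lower} constructs the functional, proves the lower bounds and draws a consequence for DCA.

\section{Polynomial decompositions based on SOS-convexity}\label{sec:dec}
We write $u\lesos v$ when $v-u$ is an SOS polynomial.

\subsection{SOS-convex and DC-SOS components}
\begin{lemma}[see \cite{HN,AP}]\label{lem:bregman}
If $q$ is SOS-convex, then $q(u)-q(v)-\nabla q(v)\tran(u-v)$ is an SOS in $(u,v)$. In particular, $q$ minus its affine part is an SOS.
\end{lemma}
\begin{proof}
The polynomial equals $\int_0^1(1-t)(u-v)\tran\nabla^2q(v+t(u-v))(u-v)\,dt$, and the SOS polynomials of bounded degree form a closed convex cone.
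\end{proof}

\paragraph{Relationship with DC-SOS decompositions}
In a DC-SOS decomposition both components are convex and SOS. By Lemma~\ref{lem:bregman}, two SOS-convex components become SOS after adding $\delta|x|^2+C$ to both, for any $\delta>0$ and large $C$. Hence $\kappa_D(p)$ is also the infimum over DC-SOS decompositions with SOS-convex components. The DC-SOS algorithms of \cite{NLP} stay in this class: they build their components from convex quadratic SOS polynomials by positive combinations and powers, which preserve the property of being both SOS and SOS-convex.

Without the certificate of convexity there is no loss in high degree. Suppose that $p$ has no affine part and $\kappa(p)=1$. For a suitable $C_d$, the polynomials $h=C_d(1+|x|^2)^{\lceil d/2\rceil}$ and $g=h+p$ are convex and positive. Then $\frac12((g+1)^2+h^2)$ and $\frac12((h+1)^2+g^2)$ are DC-SOS components of $p$ with curvature $O_d(1)$.

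\subsection{A lower bound from Jensen's inequality}
Let $N=\lfloor n/d\rfloor$ and split $dN$ of the variables into blocks $x^1,\dots,x^d\in\R^N$. We view each block as a vector of $\R^n$ by padding it with zeros.

\begin{definition}[Block-Gaussian pseudo-expectation]\label{def:pe}
A linear functional $\pE$ on $\R[x^1,\dots,x^d]$ is a \emph{block-Gaussian pseudo-expectation} of degree $2D$ if
\begin{enumerate}
\item[(a)] $\pE q^2\ge0$ whenever $\deg q\le D$;
\item[(b)] $\pE q$ is the standard Gaussian expectation of $q$ whenever $q$ depends on one block only.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:jensen}
Let $\pE$ be such a functional, $y^c=x^c/\sqrt N$, $\bar y=\frac1d\sum_cy^c$, and
\[
J(q)=\pE\Bigl[\frac1d\sum_{c=1}^dq(y^c)-q(\bar y)\Bigr].
\]
Then $|J(p)|\le C_D\,\kappa_D(p)$ for every $p\in\R_{2D}[x]$.
\end{proposition}
\begin{proof}
It suffices to show that $0\le J(q)\le C_D\kappa(q)$ for SOS-convex $q\in\R_{2D}[x]$. Averaging Lemma~\ref{lem:bregman} over $(u,v)=(y^c,\bar y)$ shows that the bracket is an SOS of degree at most $2D$. So $J(q)\ge0$.

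Since $J$ vanishes on affine functions, we may remove the affine part of $q$. Then $q$ is an SOS, and (a) and (b) give $J(q)\le\frac1d\sum_c\E q(y^c)$, a true Gaussian expectation. We have $|q|\le\kappa(q)/2$ on $\B$. Restricting $q$ to lines through $0$ gives $|q(y)|\le C'_D\kappa(q)(1+|y|^{2D})$ on $\R^n$. Finally, $\E|y^c|^{2D}$ is bounded in terms of $D$.
\end{proof}

\subsection{Gaussian forms}
Let $T$ be the symmetric $d$-linear form of a form $p$ of degree $d\ge3$. If $d=2s+1$, let $A(x)$ be the symmetric $n^s\times n^s$ matrix with entries $T(x,e_{i_1},\dots,e_{i_s},e_{j_1},\dots,e_{j_s})$, and put $\tau(p)=\max_{x\in\B}\|A(x)\|$. If $d=2s$, let $\tau(p)$ be the norm of $T$ as an $n^s\times n^s$ matrix.

\begin{lemma}\label{lem:gauss}
A Gaussian form satisfies $c_d\sqrt n\le\kappa(p)\le C_d\sqrt n$ and $\tau(p)\le C_dn^{s/2}$ w.h.p.
\end{lemma}
\begin{proof}
The array $T$ is the average of the $d!$ transposes of $W$, so for the upper bounds we may replace $T$ by $W$. At fixed unit vectors $W$ is standard normal. An $n^s\times n^s$ standard Gaussian matrix has norm above $2n^{s/2}+t$ with probability at most $e^{-t^2/2}$. Union bounds over nets of the sphere of size $e^{O_d(n)}$ give both upper bounds (see \cite{Ver}). For the lower bound, the last $n-1$ coordinates of $\nabla^2p(e_1)e_1$ are independent centered normal variables whose variance is a positive constant.
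\end{proof}

\section{Spectral decomposition techniques}\label{sec:upper}
In this section $p$ is a form of odd degree $d=2s+1\ge3$ and $D\ge2s$, unless stated otherwise.

\subsection{The trace-power decomposition}
\begin{proposition}\label{prop:trace}
Let
\[
\Phi_p(x)=\frac{|x|^{2s}}{2s}+\frac{|x|^{2D}}{2D}+\frac{\tr A(x)^{2D}}{2D}.
\]
Then both polynomials $d(d-1)\Phi_p\pm p$ are SOS-convex.
\end{proposition}
\begin{proof}
Write $q''=y\tran\nabla^2q(x)y$, $A=A(x)$, $Y=A(y)$, $w=x^{\otimes(s-1)}\otimes y$ and $z=x^{\otimes s}$. The symmetry of $T$ gives
\[
p''=d(d-1)\,w\tran Aw\qquad\text{and}\qquad Aw=Yz.
\]
$\rhd$ \emph{The Hessian of $\Phi_p$.} For $j\ge1$ we have $|x|^{2j-2}|y|^2\lesos(|x|^{2j}/(2j))''$. Moreover,
\[
\frac{(\tr A^{2D})''}{2D}=\sum_{j=0}^{2D-2}\tr(A^jYA^{2D-2-j}Y)
=\|A^{D-1}Y\|_F^2+\frac12\sum_{j=0}^{D-2}\|A^j(AY+YA)A^{D-2-j}\|_F^2,
\]
as one sees by expanding the squares. Therefore
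\begin{equation}\label{eq:hess}
|w|^2+|x|^{2D-2}|y|^2+\|A^{D-1}Y\|_F^2\lesos\Phi_p''.
\end{equation}
$\rhd$ \emph{A high power of $A$.} Let $k=D-s\ge s$. Expanding $\|A^{D-1}Y-A^{k-s}wz\tran\|_F^2$ and using $Yz=Aw$, we get
\[
2|A^kw|^2\lesos\|A^{D-1}Y\|_F^2+|x|^{2s}|A^{k-s}w|^2.
\]
The commuting matrices $U=|x|^2\Id$ and $V=A^2$ satisfy
\[
U^k+V^k-U^sV^{k-s}=U^{k-s}V^s+(U^s-V^s)(U^{k-s}-V^{k-s}).
\]
The last product is $(U-V)^2$ times a polynomial in $U,V$ with nonnegative coefficients. So $|x|^{2s}|A^{k-s}w|^2\lesos|x|^{2k}|w|^2+|A^kw|^2$, and hence
\begin{equation}\label{eq:power}
|A^kw|^2\lesos\|A^{D-1}Y\|_F^2+|x|^{2D-2}|y|^2.
\end{equation}
$\rhd$ \emph{Conclusion.} The univariate polynomials $1\mp t+t^{2k}$ are nonnegative, hence SOS. Substituting $A$ for $t$ gives $\pm w\tran Aw\lesos|w|^2+|A^kw|^2$. Now \eqref{eq:power} and \eqref{eq:hess} give $\pm w\tran Aw\lesos\Phi_p''$.
\end{proof}

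\begin{algo}[Trace-Power Decomposition]\label{alg:tp}\ \\
\textbf{Input:} A form $p$ of odd degree $d\ge3$, an integer $D\ge d-1$ and a scale $K>0$.\\
\textbf{Step 1:} Form $H(x)=2^dd(d-1)K\,\Phi_{p/K}(x/2)$.\\
\textbf{Step 2:} Return $g=(H+p)/2$ and $h=(H-p)/2$.
\end{algo}

\begin{proposition}\label{prop:alg}
For every $K>0$, Algorithm~\ref{alg:tp} returns an exact decomposition whose components are SOS, SOS-convex and of degree $2D$. If $K\ge n^{s/(2D)}\tau(p)$, its curvature is at most $5\cdot2^{d-3}d(d-1)K$.
\end{proposition}
\begin{proof}
Since $p(x)=2^dp(x/2)$, the first claim follows from Proposition~\ref{prop:trace} and Lemma~\ref{lem:bregman}. As $g$ and $h$ are convex with sum $H$, the curvature is at most $\kappa(H)$. Bounding each trace by $n^s$ times a spectral norm, we find
\[
\kappa(H)\le2^{d-2}d(d-1)K\Bigl[\frac{2s-1}{4^{s-1}}+\frac{2D-1}{4^{D-1}}\Bigl(1+n^s\frac{\tau(p)^{2D}}{K^{2D}}\Bigr)\Bigr].
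\]
The bracket is at most $1+\frac34\cdot2=\frac52$.
\end{proof}

Note that the decomposition is valid at every scale $K$. Only the curvature guarantee involves $\tau(p)$, which we do not claim to compute.

\subsection{Proofs of the upper bounds}
\begin{proof}[Proof of Theorem~\ref{thm:cubic}(i)]
Let $p_3$ be the cubic part of $p$, so that $\nabla^2p(x)=\nabla^2p(0)+6A(x)$. Comparing $x$ with $-x$ gives $6\tau(p_3)\le\kappa(p)$. We may assume $\kappa(p)>0$. Take $H$ from Algorithm~\ref{alg:tp} for $p_3$, with $K=n^{1/(2D)}\kappa(p)/6$, and put $H_1=H+\frac12\kappa(p)|x|^2$. Then $(H_1\pm p)/2$ are SOS-convex, and $\kappa(H_1)\le30K+\kappa(p)\le6n^{1/(2D)}\kappa(p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(ii) and (iii)]
For odd $d$, Proposition~\ref{prop:alg} and Lemma~\ref{lem:gauss} give the ratio $C_dn^{s/(2D)+(s-1)/2}$, with $s=(d-1)/2$. For $d=2s$ we have $\pm p''\lesos d(d-1)\tau(p)|x|^{d-2}|y|^2$. So $(d-1)\tau(p)|x|^d\pm p$ are SOS-convex, and Lemma~\ref{lem:gauss} applies again.
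\end{proof}

\section{Lower bounds in every component degree}\label{sec:lower}
Let $\mathcal A=\{1,\dots,N\}^d$ and let $G=(G_\alpha)_{\alpha\in\mathcal A}$ have independent standard normal entries. Put $G(x)=\sum_\alpha G_\alpha x^1_{\alpha_1}\cdots x^d_{\alpha_d}$. Fix $d\ge3$, $D\ge2$ and $\varepsilon>0$, and set
\[
\omega=1-\frac2D,\qquad\beta_0=N^{-(d+\omega)/4-\varepsilon}.
\]

\begin{theorem}\label{thm:pe}
There is a linear functional $\pE$, depending only on $G$, that is w.h.p.\ a block-Gaussian pseudo-expectation of degree $2D$ with $\pE\,G(x)\ge\frac12\beta_0N^d$.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:all}(i) and \ref{thm:cubic}(ii), given Theorem~\ref{thm:pe}]
Let $G$ be the subarray of $W$ whose $c$-th index lies in the $c$-th block for every $c$. Write $p=p_1+p_2$, where $p_1$ collects the corresponding terms. Since $p_1(y^c)=0$, w.h.p.
\[
|J(p_1)|=d^{-d}N^{-d/2}\,\pE\,G(x)\ge c_d\,n^{(d-\omega)/4-\varepsilon}.
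\]
Conditionally on $G$, the number $J(p_2)$ is a centered normal variable $Z$, possibly zero. Whatever its variance, $\mathbb P(|\mu+Z|\le\delta|\mu|)\le C\delta$ for $\mu\ne0$ and $\delta\le\frac12$. Hence $|J(p)|\ge n^{-\varepsilon}|J(p_1)|$ w.h.p. Proposition~\ref{prop:jensen} and Lemma~\ref{lem:gauss} give $\kappa_D(p)/\kappa(p)\ge c\,n^{(d-\omega-2)/4-2\varepsilon}$. Here $(d-\omega-2)/4=(d-3)/4+1/(2D)$, and $\varepsilon$ is arbitrary.
\end{proof}

To prove Theorem~\ref{thm:pe}, we expand the density $e^{\beta G(x)}$ in diagrams and delete a class of them, which contains all those that would affect a block marginal. We then show that the moment matrix still factors as $LRL\tran$, with $R$ close to the identity.

\subsection{Diagrams and the functional}\label{sub:diag}
\begin{definition}[Diagram]
A \emph{diagram} $\Delta$ has a finite vertex set $I$, and each vertex has one half-edge of each color $1,\dots,d$. Some disjoint pairs of half-edges of equal color are joined into \emph{edges}. Every other half-edge is a \emph{left leg} or a \emph{right leg}. The diagram $\Delta\tran$ is obtained by exchanging left and right.

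A \emph{$c$-bubble} is a connected component, in the graph formed by the edges of color $\ne c$, that carries no leg of color $\neq c$. A diagram is \emph{admissible} if it has no $c$-bubble for any $c$.
\end{definition}

Place a copy of $G$ at each vertex, with its $c$-th index on the half-edge of color $c$, and sum over the index of each edge. This gives a matrix $C_\Delta$. Its rows are indexed by the indices of the $l$ left legs, and its columns by those of the $r$ right legs.

Equip $\R[x^1,\dots,x^d]$ with the standard Gaussian inner product. For each variable $x_i$, the operators $a_i=\partial/\partial x_i$ and $a_i\tran=x_i-a_i$ lower and raise the Hermite degree by one, and $a_ia_j\tran-a_j\tran a_i=\delta_{ij}$. Define
\[
[\Delta]=\sum C_\Delta(i_1,\dots,i_l;j_1,\dots,j_r)\,a_{i_1}\tran\cdots a_{i_l}\tran a_{j_1}\cdots a_{j_r},
\]
where the index of a leg of color $c$ refers to a variable of block $c$. Thus $[\Delta\tran]=[\Delta]\tran$, and the empty diagram gives $\Id$. Let $P$ be the orthogonal projection onto the polynomials of degree at most $D$. Then $P[\Delta]P=0$ if $l>D$ or $r>D$. The \emph{series} of a class of diagrams is the formal power series
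\begin{equation}\label{eq:series}
\sum_{V\ge0}\frac{\beta^V}{V!}\sum_\Delta P[\Delta]P,
\end{equation}
where $\Delta$ runs over the \emph{admissible} diagrams of the class with vertex set $\{1,\dots,V\}$. We regard its coefficients as matrices on the range of $P$. For a series $F$, we write $F_V$ for the coefficient of $\beta^V$ and $F_{\le t}=\sum_{V\le t}\beta_0^VF_V$.

For a polynomial function $F$ of $G$, let $\partial_\alpha=\partial/\partial G_\alpha$ and let $\widehat F=\exp(-\frac12\sum_\alpha\partial_\alpha^2)F$ be its Wick ordering. This replaces each monomial in $G$ by the corresponding Hermite polynomial, and it commutes with each $\partial_\alpha$. We apply it to series term by term.

Let $M$ be the series of all diagrams. Admissibility does not depend on the sides of the legs. Summing $a\tran\cdots a\tran a\cdots a$ over all choices of sides gives the operator of multiplication by the Hermite polynomial whose leading monomial is the product of the leg variables. Hence $\widehat M_V=P\rho_VP$ for the polynomial $\rho_V(x)$ obtained in this way from all admissible diagrams on $V$ vertices, and $\rho_0=1$. Fix an integer $t>(D^2+D)/\varepsilon$ and define
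\begin{equation}\label{eq:pe}
\pE q=\E\Bigl[q(x)\sum_{V\le t}\beta_0^V\rho_V(x)\Bigr],\qquad x\text{ standard Gaussian}.
\end{equation}
A nonempty admissible diagram has, for every $c$, a leg of color $\ne c$. So $\E[\rho_V\mid x^c]=0$ for $V\ge1$, which proves property (b) of Definition~\ref{def:pe}. Property (a) is the statement $\widehat M_{\le t}\succeq0$.

\subsection{Factorization of diagrams}
For $S\subseteq I$, let $e(S)$ count the edges between $S$ and $I\setminus S$, and let $l(S)$, $r(S)$ count the left and right legs at $S$. Define the submodular functions
\[
f(S)=e(S)+r(S)-l(S),\qquad\phi(S)=f(S)+\omega|S|,\qquad\psi(S)=f(S)-\omega|S|.
\]
The minimizers of a submodular function are closed under union and intersection, so there is a smallest and a largest one.

\begin{definition}[Left, middle and right diagrams]
A diagram is \emph{left} if $\phi(S)>\phi(I)$ for all $S\ne I$. It is \emph{right} if $\psi(S)>0$ for all $S\ne\emptyset$. It is \emph{middle} if $\phi(S)\ge0$ and $\psi(S)\ge\psi(I)$ for all $S$. Let $L$ and $Q$ be the series of the left and of the middle diagrams.
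\end{definition}

Since $\phi_{\Delta\tran}(I\setminus S)=\psi_\Delta(S)-\psi_\Delta(I)$, transposition exchanges left and right diagrams and preserves middle ones. A nonempty left diagram has $\phi(I)<0$, hence $l>r$, so its operator strictly raises the Hermite degree.

Given an ordered partition $(I_1,\dots,I_k)$ of $I$, with empty parts allowed, cut every edge between different parts. The half in the earlier part becomes a right leg, and the other half a left leg. This gives the \emph{pieces} $\Delta_1,\dots,\Delta_k$, whose functions we denote by $f_j,\phi_j,\psi_j$. Considering each cut edge separately, we obtain
\begin{equation}\label{eq:cut}
f(S)=\sum_jf_j(S\cap I_j)+2b(S),
\end{equation}
where $b(S)$ counts the cut edges whose later end is in $S$ and whose earlier end is not. The same identity holds for $\phi$ and $\psi$. Moving each $a_i$ to the right by the commutation relation gives Wick's rule:
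\begin{equation}\label{eq:wick}
[\Delta_1]\cdots[\Delta_k]=\sum\bigl\{[\Delta]:\Delta\text{ has the pieces }\Delta_1,\dots,\Delta_k\bigr\}.
\end{equation}

The next lemma dictates the value of $\omega$.

\begin{lemma}\label{lem:bubble}
Let $\Delta$ have the pieces $\Delta_1,\Delta_2$, where $\Delta_1$ is a left diagram with at most $D$ left legs. Then $\Delta$ is admissible if and only if both pieces are.
\end{lemma}
\begin{proof}
A subset of one part is a $c$-bubble of its piece exactly when it is a $c$-bubble of $\Delta$. It remains to exclude a $c$-bubble $X$ of $\Delta$ that meets both parts.

Put $X_1=X\cap I_1$. Each of the $d-1\ge2$ colors $\ne c$ is a perfect matching of $X$. So the number of its edges between $X_1$ and $X\setminus X_1$ has the parity of $|X_1|$. These numbers are not all zero, because $X$ is connected. Their sum is therefore at least $2$, and in $\Delta_1$ we have $r(X_1)\ge2$.

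From now on we count in $\Delta_1$. Since $\phi_1(I_1)<0$,
\[
\omega|I_1|<l(I_1)-r(I_1)\le D-2=\omega D.
\]
This forces $\omega>0$ and $|X_1|\le|I_1|<D$. Every left leg at $X_1$, and every edge of $\Delta_1$ leaving $X_1$, has color $c$. Hence $e(X_1)+l(X_1)\le|X_1|$, and
\[
\phi_1(I_1\setminus X_1)-\phi_1(I_1)=e(X_1)+l(X_1)-r(X_1)-\omega|X_1|\le\frac2D|X_1|-2<0.
\]
This contradicts the assumption that $\Delta_1$ is left.
\end{proof}

\begin{proposition}\label{prop:factor}
$M=LQL\tran$.
\end{proposition}
\begin{proof}
We claim that every diagram has exactly one ordered partition $(I_1,I_2,I_3)$ whose pieces are left, middle and right.

$\rhd$ \emph{Existence.} Let $S_1$ be the smallest minimizer of $\phi$ and $S_2$ the largest minimizer of $\psi$. Since $f$ is submodular and $\omega\ge0$,
\[
\phi(S_1\cap S_2)+\psi(S_1\cup S_2)\le\phi(S_1)+\psi(S_2).
\]
So $S_1\cap S_2$ minimizes $\phi$, and $S_1\subseteq S_2$. Take the partition $(S_1,S_2\setminus S_1,I\setminus S_2)$. We have $b(S)=0$ if $S\subseteq S_1$, if $S_1\subseteq S\subseteq S_2$, or if $S\supseteq S_2$. Applying \eqref{eq:cut} to these three families shows that the pieces are left, middle and right.

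$\rhd$ \emph{Uniqueness.} For any such partition, $\phi_2\ge0$ and $\phi_3\ge\psi_3\ge0$. So \eqref{eq:cut} gives $\phi(S)\ge\phi_1(S\cap I_1)\ge\phi_1(I_1)=\phi(I_1)$, with equality only if $S\supseteq I_1$. Hence $I_1=S_1$. By transposition, $I_3=I\setminus S_2$.

If the diagram has at most $D$ legs on each side, then Lemma~\ref{lem:bubble} and its transpose show that it is admissible exactly when its three pieces are. All other diagrams have $P[\Delta]P=0$. Now expand $LQL\tran$ by \eqref{eq:wick}. The inner projections may be dropped, because $P[\Delta_1]=P[\Delta_1]P$ for a left diagram. The factorials in \eqref{eq:series} account for the choice of the ordered partition, and we obtain $M$.
\end{proof}

We also need to factor the derivatives of $L$. For $\alpha=(\alpha^1,\dots,\alpha^k)\in\mathcal A^k$, write $\partial_\alpha=\partial_{\alpha^1}\cdots\partial_{\alpha^k}$. For a matrix-valued polynomial $F$ of $G$, let $\nabla^{i,j}F$ be the block matrix $(\partial_\alpha\partial_{\alpha'}F)$, with block rows $\alpha\in\mathcal A^i$ and block columns $\alpha'\in\mathcal A^j$.

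Consider diagrams with $V$ ordinary vertices and $k$ labeled \emph{marked} vertices. The $j$-th marked vertex carries the basis tensor of index $\alpha^j$ instead of $G$, and these indices are adjoined to the column index. The series of such diagrams is defined as in \eqref{eq:series}, with weight $\beta^{V+k}/V!$. Marks play no role in the notions of left and admissible. By the product rule, $\nabla^{0,k}L$ is the series of the left diagrams with $k$ marks. Let $\Gamma^{(k)}$ be the series of the left diagrams with $k$ marks that satisfy
\begin{equation}\label{eq:marked}
\phi(S)\ge0\quad\text{for every set }S\text{ of unmarked vertices}.
\end{equation}

\begin{proposition}\label{prop:deriv}
$\nabla^{0,k}L=L\,\Gamma^{(k)}$ for every $k\ge1$.
\end{proposition}
\begin{proof}
Given a left diagram with marks, let $I_1$ be the smallest minimizer of $\phi$ among the sets of unmarked vertices, and let $I_2=I\setminus I_1$. Applying \eqref{eq:cut} to subsets and to supersets of $I_1$ shows that both pieces are left and that $\Delta_2$ satisfies \eqref{eq:marked}.

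Conversely, suppose that a diagram has two such pieces, the first one without marks. Then $\phi(S)\ge\phi_1(S\cap I_1)+\phi_2(S\cap I_2)$, with equality for $S=I_1$ and $S=I$. So the diagram is left, and $I_1$ is its smallest minimizer among the sets of unmarked vertices. We conclude by Lemma~\ref{lem:bubble} and \eqref{eq:wick}, as before.
\end{proof}

\subsection{Norms of diagrams}
For a random variable $X$, write $X\lesssim b$ if $X\le N^\delta b$ w.h.p.\ for every fixed $\delta>0$. The next lemma uses the standard iteration of the matrix Khintchine inequality \cite{HP,BLNH}.

\begin{lemma}\label{lem:norm}
Let $\Delta$ be a fixed diagram, possibly with marks, and let $\mu$ be the maximum of $f(I)-2f(S)$ over the sets $S$ of unmarked vertices. For fixed $i,j$, and for $F=C_\Delta$ or $F=P[\Delta]P$,
\[
\|\nabla^{i,j}\widehat F\|\lesssim N^{(d|I|+\mu)/4}.
\]
Always $\mu\le l+r$. For the diagrams occurring in $Q$ or in $\Gamma^{(k)}$, we have $\mu\le\omega|I|$.
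\end{lemma}
\begin{proof}
The matrix $\nabla^{i,j}C_\Delta$ is a bounded sum of terms. In each of them, $i$ unmarked vertices have their index adjoined to the rows, $j$ have it adjoined to the columns, and the remaining $m$ unmarked vertices carry $G$.

If $m\geq1$, write $G=m^{-1/2}\sum_{u\le m}G^{(u)}$ with independent standard Gaussian $G^{(u)}$. The Wick ordering of $G_{\alpha^1}\cdots G_{\alpha^m}$ equals $m^{m/2}\,\E[G^{(1)}_{\alpha^1}\cdots G^{(m)}_{\alpha^m}\mid G]$, because the conditional means are $G/\sqrt m$ and the conditional covariance of two different copies is $-\Id/m$. By Jensen's inequality, it suffices to bound the expected norm when the $m$ vertices carry independent tensors.

For independent standard normal $\xi_\alpha$ and $n_1\times n_2$ matrices $C_\alpha$, we have \cite[Theorem 4.1.1]{Tro}
\[
\E\Bigl\|\sum_\alpha\xi_\alpha C_\alpha\Bigr\|\le\sqrt{2\log(n_1+n_2)}\,\max\Bigl\{\Bigl\|\sum_\alpha C_\alpha C_\alpha\tran\Bigr\|,\Bigl\|\sum_\alpha C_\alpha\tran C_\alpha\Bigr\|\Bigr\}^{1/2}.
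\]
The two square roots are the norms of the block row and the block column formed by the $C_\alpha$. Apply this once for each of the $m$ vertices. Up to a factor $O((\log N)^{m/2})$, we are left with deterministic matrices in which the indices of a set $S$ of unmarked vertices belong to the rows, and those of all other vertices to the columns.

Such a matrix is a tensor product with one Kronecker delta for each edge and each leg. A delta has norm $1$ if it joins a row index to a column index, and norm $\sqrt N$ otherwise. The number of deltas of the second kind is
\[
\frac{d|I|-l-r}2-e(S)+l(S)+r-r(S)=\frac{d|I|+f(I)-2f(S)}2.
\]
Markov's inequality now gives the bound for $C_\Delta$. The bound for $P[\Delta]P$ follows from $P[\Delta]P=U_l\tran(C_\Delta\otimes\Id)U_r$, where $U_rq=(a_{j_1}\cdots a_{j_r}Pq)_{j_1,\dots,j_r}$ has norm at most $D^{r/2}$.

Finally, $f(I)=r-l$ and $f(S)\ge-l$ give $\mu\le l+r$. A middle diagram has $-f(S)\le\omega|S|$ and $f(I)-f(S)\le\omega|I\setminus S|$. A diagram of $\Gamma^{(k)}$ has $f(I)\le-\omega|I|$ and $-2f(S)\le2\omega|I|$ for unmarked $S$. In both cases the two inequalities add up to $\mu\le\omega|I|$.
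\end{proof}

\subsection{Positivity and correlation}
Call a matrix-valued series $F$ \emph{tame} if $\|\nabla^{i,j}F_V\|\lesssim N^{(d+\omega)V/4}$ for all fixed $V,i,j$. By Lemma~\ref{lem:norm}, $\widehat Q$ and $\widehat\Gamma^{(k)}$ are tame.

Tameness is preserved by sums, transposition, the operators $\nabla^{i,j}$ and tensoring with an identity matrix. It is also preserved by products. Indeed, by the product rule, $\nabla^{i,j}(FF')$ is a bounded sum of matrices of the form $(\nabla^{i_1,j_1}F\otimes\Id)(\nabla^{i_2,j_2}F'\otimes\Id)$, up to reordering the tensor factors. Here the first identity carries the $i_2$ row indices of $F'$, and the second carries the $j_1$ column indices of $F$.

\begin{proposition}\label{prop:tame}
$\widehat M=\widehat LR\widehat L\tran$ for a tame symmetric series $R$ with $R_0=\Id$.
\end{proposition}
\begin{proof}
On a product, $\sum_\alpha\partial_\alpha^2$ acts as the sum of its actions on the factors plus twice the mixed terms. Exponentiating gives
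\begin{equation}\label{eq:prod}
\widehat{FF'}=\sum_{j\ge0}\frac{(-1)^j}{j!}\,(\nabla^{0,j}\widehat F)(\nabla^{j,0}\widehat{F'}).
\end{equation}
The series $\widehat L$ has constant term $\Id$, so it is formally invertible. Put $B^{(k)}=\widehat L^{-1}\nabla^{0,k}\widehat L$. Then $B^{(0)}=\Id$, and $B^{(k)}$ is divisible by $\beta^k$. For $k\ge1$, Proposition~\ref{prop:deriv} and \eqref{eq:prod} give
\[
B^{(k)}=\sum_{j\ge0}\frac{(-1)^j}{j!}\,B^{(j)}\,\nabla^{j,0}\widehat\Gamma^{(k)}.
\]
Since $\Gamma^{(k)}$ is divisible by $\beta$, the coefficient of $\beta^V$ on the right involves only finitely many coefficients of the $B^{(j)}$, all of order less than $V$. By induction on $V$, every $B^{(k)}$ is tame.

Now apply the three-factor version of \eqref{eq:prod} to Proposition~\ref{prop:factor}. We get $\widehat M=\widehat LR\widehat L\tran$ with
\[
R=\sum_{i,j,k\ge0}\frac{(-1)^{i+j+k}}{i!\,j!\,k!}\,B^{(i+k)}\bigl(\nabla^{i,j}\widehat Q\otimes\Id_{\mathcal A^k}\bigr)(B^{(j+k)})\tran.
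\]
Each power of $\beta$ receives finitely many terms, so $R$ is tame. It is symmetric, and its constant term is $\Id$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pe}]
We use the functional \eqref{eq:pe}. Property (b) was proved in Section~\ref{sub:diag}.

$\rhd$ \emph{Positivity.} Proposition~\ref{prop:tame} gives $\|\beta_0^VR_V\|\lesssim N^{-\varepsilon V}$, so $R_{\le t}\succeq\frac12\Id$ w.h.p. Lemma~\ref{lem:norm} with $\mu\le2D$ gives $\|\beta_0^V\widehat L_V\|\lesssim N^{D/2-\varepsilon V}$. The matrix $\widehat L_{\le t}-\Id$ strictly raises the Hermite degree, so its $(D+1)$-th power vanishes. Hence $\|(\widehat L_{\le t})^{-1}\|\lesssim N^{D^2/2}$, and for every $\delta>0$, w.h.p.
\[
\widehat L_{\le t}R_{\le t}\widehat L_{\le t}\tran\succeq N^{-D^2-\delta}\,\Id.
\]
This product differs from $\widehat M_{\le t}$ by finitely many terms of total order greater than $t$, whose norms are $\lesssim N^{D-\varepsilon t}$. Since $\varepsilon t>D^2+D$, we conclude that $\widehat M_{\le t}\succeq0$ w.h.p.

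$\rhd$ \emph{Correlation.} The monomials of $G(x)$ are Hermite polynomials. By orthogonality, only the diagrams with exactly one leg of each color contribute to $\pE\,G(x)$. Declare all their legs left, so that $C_\Delta$ is a vector indexed by $\mathcal A$. A diagram with $V$ vertices then contributes $\beta_0^V\langle G,\widehat C_\Delta\rangle/V!$.

Put $\theta=\beta_0N^{d/4}\le N^{-\varepsilon}$. The single vertex is admissible, and w.h.p.\ it contributes
\[
\beta_0\sum_\alpha G_\alpha^2=(1+o(1))\,\beta_0N^d=(1+o(1))\,\theta N^{3d/4}.
\]
By Lemma~\ref{lem:norm} with $\mu\le d$ and the Cauchy--Schwarz inequality, a diagram with $V\ge2$ contributes $\lesssim\theta^VN^{3d/4}$ in absolute value. These finitely many terms are negligible.
\end{proof}

\subsection{Comparisons and a consequence for DCA}
Table~\ref{tab} collects the exponents of $n$ in $\kappa_D(p)/\kappa(p)$. The upper bound in the first row holds for every cubic.

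\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\caption{Exponent of the loss for Gaussian forms and components of degree at most $2D$}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
Degree of $p$ & Lower bound & Upper bound\\ \hline
$d=3$, $D\ge2$ & $\frac1{2D}$ & $\frac1{2D}$\\
$d\ge5$ odd, $D\ge d-1$ & $\frac{d-3}4+\frac1{2D}$ & $\frac{d-3}4+\frac{d-1}{4D}$\\
$d\ge4$ even, $D\ge d/2$ & $\frac{d-3}4+\frac1{2D}$ & $\frac{d-2}4$\\ \hline
\end{tabular}
\end{table}

The loss appears in the local convergence factor of DCA, even for well-conditioned convex problems.

\begin{corollary}
Fix $d\ge3$, $D\ge d/2$ and $0<\gamma<\frac{d-3}4+\frac1{2D}$. For all large $n$ there is $u\in\R_d[x]$ with $\Id\preceq\nabla^2u\preceq3\,\Id$ on $\B$ and with the following property. For every decomposition $u=g-h$ with SOS-convex $g,h\in\R_{2D}[x]$, there is a linear function $\ell$ such that $u-\ell$ is minimized on $\B$ at an interior point $x_*$, and the Jacobian at $x_*$ of the DCA iteration for $(g-\ell)-h$ has an eigenvalue at least $1-6n^{-\gamma}$.
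\end{corollary}
\begin{proof}
By Theorem~\ref{thm:all}(i), choose $p$ with $\kappa(p)=1$ and $\kappa_D(p)\ge n^\gamma$, and let $u=p+|x|^2$. From $p=g-(h+|x|^2)$ we get $\kappa(g)+1\ge n^\gamma$. So there are an interior point $x_*$ and a unit vector $y$ with $y\tran\nabla^2g(x_*)y\ge n^\gamma/2$. Take $\ell(x)=\nabla u(x_*)\tran x$. Near $x_*$ the iteration is $\nabla g(x^+)=\nabla h(x)+\nabla u(x_*)$, with Jacobian $\nabla^2g(x_*)^{-1}\nabla^2h(x_*)$. Its largest eigenvalue is at least
\[
\frac{y\tran\nabla^2h(x_*)y}{y\tran\nabla^2g(x_*)y}\ge1-6n^{-\gamma}.\qedhere
\]
\end{proof}

\section{Conclusions and Perspectives}
For cubics, SOS-convex components of fixed degree $2D$ cost a factor $n^{1/(2D)+o(1)}$ in the worst case, and a closed formula attains it. For $d\ge4$, every fixed component degree leaves a factor of at least $n^{(d-3)/4}$ on Gaussian forms, and this limiting exponent is exact for odd $d$.

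Several questions remain open. (1) For Gaussian forms of even degree, we only locate the limiting exponent between $(d-3)/4$ and $(d-2)/4$. (2) For $d\ge4$, the worst-case loss may be larger than the Gaussian one. (3) Our lower bounds are proved for fixed $D$, so we do not know whether logarithmic degree is necessary for a constant loss on cubics. (4) We require SOS-convexity on all of $\R^n$, as in \cite{AH,NLP}. Our lower bounds do not cover certificates that use the constraint $1-|x|^2\ge0$.

\begin{thebibliography}{99}
\small
\bibitem{AH} A.A. Ahmadi and G. Hall, \emph{DC decomposition of nonconvex polynomials with algebraic techniques}, Math. Program., 169 (2018); arXiv:1510.01518.
\bibitem{AP} A.A. Ahmadi and P.A. Parrilo, \emph{A complete characterization of the gap between convexity and SOS-convexity}, SIAM J. Optim., 23 (2013), pp.~811--833.
\bibitem{BLNH} A.S. Bandeira, K. Lucca, P. Nizi\'c-Nikolac and R. van Handel, \emph{Matrix chaos inequalities and chaos of combinatorial type}, in Proc. STOC, 2025.
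\bibitem{BHKKMP} B. Barak, S.B. Hopkins, J. Kelner, P.K. Kothari, A. Moitra and A. Potechin, \emph{A nearly tight sum-of-squares lower bound for the planted clique problem}, SIAM J. Comput., 48 (2019).
\bibitem{BGL} V. Bhattiprolu, V. Guruswami and E. Lee, \emph{Sum-of-squares certificates for maxima of random tensors on the sphere}, in Proc. APPROX/RANDOM, 2017.
\bibitem{Ble} G. Blekherman, \emph{Convex forms that are not sums of squares}, arXiv:0910.0656, 2009.
\bibitem{BL} I.M. Bomze and M. Locatelli, \emph{Undominated d.c. decompositions of quadratic functions and applications to branch-and-bound approaches}, Comput. Optim. Appl., 28 (2004).
\bibitem{HP} U. Haagerup and G. Pisier, \emph{Bounded linear operators between $C^*$-algebras}, Duke Math. J., 71 (1993).
\bibitem{HN} J.W. Helton and J. Nie, \emph{Semidefinite representation of convex sets}, Math. Program., 122 (2010), pp.~21--64.
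\bibitem{HKPRSS} S.B. Hopkins, P.K. Kothari, A. Potechin, P. Raghavendra, T. Schramm and D. Steurer, \emph{The power of sum-of-squares for detecting hidden structures}, in Proc. FOCS, 2017.
\bibitem{HSS} S.B. Hopkins, J. Shi and D. Steurer, \emph{Tensor principal component analysis via sum-of-squares proofs}, in Proc. COLT, 2015; arXiv:1507.03269.
\bibitem{JPRTX} C. Jones, A. Potechin, G. Rajendran, M. Tulsiani and J. Xu, \emph{Sum-of-squares lower bounds for sparse independent set}, in Proc. FOCS, 2021.
\bibitem{KMW} D. Kunisky, C. Moore and A.S. Wein, \emph{Tensor cumulants for statistical inference on invariant distributions}, in Proc. FOCS, 2024.
\bibitem{LP} H.A. Le Thi and D.T. Pham, \emph{DC programming and DCA: thirty years of developments}, Math. Program., 169 (2018), pp.~5--68.
\bibitem{Niu} Y.S. Niu, \emph{Continuous-time dynamics of the difference-of-convex algorithm}, arXiv:2604.06926, 2026.
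\bibitem{NLP} Y.S. Niu, H.A. Le Thi and D.T. Pham, \emph{On difference-of-SOS and difference-of-convex-SOS decompositions for polynomials}, SIAM J. Optim., 34 (2024); arXiv:1803.09900.
\bibitem{Pir} F.M. Pirani, \emph{DC decompositions and cutting-plane approximation: geometry and complexity}, arXiv:2609.28319, 2026.
\bibitem{PR} A. Potechin and G. Rajendran, \emph{Machinery for proving sum-of-squares lower bounds on certification problems}, arXiv:2011.04253, 2020.
\bibitem{Tro} J.A. Tropp, \emph{An introduction to matrix concentration inequalities}, Found. Trends Mach. Learn., 8 (2015).
\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\end{thebibliography}
\end{document}
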